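# The recursive distributional equation for minimum weight $d$-factors describes belief propagation on $K_{n,n}$ for exactly $o(n)$ iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khandwawala proved that the iterates of the cavity operator for the minimum weight $d$-factor problem converge, modulo shifts, to a unique fixed point. These iterates model belief propagation when the number of vertices tends to infinity before the number of iterations. We determine how long the model remains correct on a finite graph. Take $K_{n,n}$ with i.i.d. exponential weights of mean $n$, any fixed $d\ge1$, and bounded i.i.d. initial messages. Uniformly over all $k\ge0$, the empirical law of the messages after $k$ iterations is asymptotically the $k$-th iterate moved to the left by $k\mu_n$. Here $\mu_n$ is the least mean cost of an alternating cycle of the optimum, and we show that $n\mu_n$ has an explicit exponential limit law. So the iterates describe the algorithm at time $k_n$ if and only if $k_n=o(n)$.

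**Keywords:** belief propagation, density evolution, $d$-factor, minimum mean cycle, random assignment, recursive distributional equation.

## 1. Introduction

A recursive distributional equation (RDE) predicts the behavior of a message passing algorithm by treating the messages that arrive at a vertex as independent. On a locally tree-like graph, this can be justified for a bounded number of iterations. For the RDEs of the $d$-factor problems, we find the time at which the prediction fails and what replaces it.

Fix $d\ge1$ and let $n>2d$. Call the two sides of $K_{n,n}$ *rows* and *columns*, and give the edges independent exponential weights $w$ of mean $n$. Let $M$ be the $d$-regular spanning subgraph of least weight. The case $d=1$ is the assignment problem, and $d=2$ gives the RDE of the mean-field traveling salesman problem. Belief propagation (BP) for $M$ is the recursion
$$X_{k+1}(x\to z)={\min_{z'\ne z}}^{(d)}\big(w(x,z')-X_k(z'\to x)\big),\tag{1}$$
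where $\min^{(d)}$ is the $d$-th smallest term. We call the terms $w(x,z')-X_k(z'\to x)$ the *offers* at $x$. The initial messages are i.i.d., independent of the weights, with complementary cdf $F$. The usual choice is $X_0\equiv0$.

The RDE predicts that the messages at time $k$ have complementary cdf $T^kF$, where
$$TF=P(IF),\qquad IF(s)=\int_{-s}^\infty F,\qquad P(y)=e^{-y}\sum_{i<d}\frac{y^i}{i!}.$$
Khandwawala [10, Theorem 1] proved that $T$ has a unique fixed point $F_d$. He also proved that whenever $\int_0^\infty F<\infty$, there is a real $\gamma$ such that
$$T^{2k}F(s)\to F_d(s-\gamma),\qquad T^{2k+1}F(s)\to F_d(s+\gamma)\qquad\text{for all }s.\tag{2}$$
Uniqueness had been shown by Aldous [1] for $d=1$, where $F_d$ is logistic, and by Parisi and Wästlund [14] for $d=2$. For $d=1$, Salez and Shah [15] proved (2) and showed that $T^kF$ describes BP on $K_{n,n}$ for each fixed $k$.

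Much is also known for a fixed instance. BP eventually identifies $M$ [3, 4], and its messages eventually drift linearly [12, Chapter 16]. Sanghavi, Malioutov and Willsky [16] bound the running time using a parameter that in our setting is
$$\mu_n=\min_C\frac{w(C\setminus M)-w(C\cap M)}{|C|},$$
where $C$ ranges over the cycles whose edges alternate between $M$ and its complement. Brunsch et al. [6] deduce polynomial tail bounds on the running time for random weights.

These results do not connect the two regimes. Local tree approximations reach only logarithmically many iterations. Also, $T$ has a neutral shift direction, in which small errors could accumulate. The corresponding exchange of limits in coding theory is studied in [11]. We know of no earlier result on the law of the messages (1) at times beyond the tree-like range, even for $d=1$.

Let $\mathbb F_{n,k}(s)$ be the fraction of the $2n^2$ messages at time $k$ that exceed $s$. Put $p_d=\mathbb P(X+X'>0)$, where $X,X'$ are independent with complementary cdf $F_d$. Then $p_d>0$, and $p_1=1/2$.

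**Theorem 1.** *Fix $d\ge1$, and let $F$ be the complementary cdf of a bounded random variable. As $n\to\infty$:*

(a) $\displaystyle\sup_{k\ge0}\ \sup_{s}\big|\mathbb F_{n,k}(s)-T^kF(s+k\mu_n)\big|\to0$ *in probability;*

(b) $\mathbb P(n\mu_n>t)\to e^{-2p_dt}$ *for every $t\ge0$.*

Since $F_d$ is continuous and strictly decreasing, Theorem 1 and (2) give the exact range of validity of the RDE.

**Corollary 1.** *Under the same assumptions, let $k_n$ be deterministic. Then $\sup_s|\mathbb F_{n,k_n}(s)-T^{k_n}F(s)|\to0$ in probability if and only if $k_n=o(n)$.*

*If $k_n/n\to t\in(0,\infty)$ along even, respectively odd, integers, then $\mathbb F_{n,k_n}$ converges in law to $F_d(\cdot-\gamma+tE)$, respectively $F_d(\cdot+\gamma+tE)$, where $E$ is exponential of rate $2p_d$. If $k_n/n\to\infty$, then $\mathbb F_{n,k_n}(s)\to0$ in probability for every $s$.*

The new shift is random and has the same sign at both parities, so no choice of $\gamma$ in (2) accounts for it. It is the RDE that fails, since BP still finds $M$ in the end. We treat only the bipartite graph.

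The next section proves the theorem through a sequence of lemmas. Lemmas 1 and 2 justify the RDE for a small power of $n$ iterations, even after a few vertices are deleted. Lemma 3 constructs an exact solution of (1) that drifts at speed $\mu_n$. The main work, in Lemmas 4–9, is to show that *every* message locks on to this drift while the RDE still applies. A message that failed to do so would be fed by a long path of almost tight edges, and we show that every such path receives offers that interrupt it.

Several tools are borrowed. Comparison by shifts comes from [10, 15], and truncation of the messages from Wästlund [18]. Our potentials are min-plus eigenvectors [2], bounded by an expansion argument as in [9]. Conditioning on a dual solution goes back to [8]; see [13] for a recent use. Lemma 4 uses isolation arguments in the style of [5]. The change of variables in the proof of (b) is a continuous form of the map in Ta-Shma's proof of the isolation lemma [17].

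## 2. Proof of Theorem 1

We write $u$ for rows, $v$ for columns, and $x,z$ for vertices of either side. Put $\mu=\mu_n$ and $F_j=T^jF$. Constants $c,C>0$ do not depend on $n$ or on the time, and "w.h.p." means with probability tending to one. Set $\kappa=1/(25(d+1))$ and
$$L=\log^4n,\quad \ell=\lceil\log^{3/2}n\rceil,\quad \varepsilon=n^{-1/5},\quad \tau=n^{-\kappa},\quad J=2\lceil n^{2\kappa}\rceil,\quad J^*=\lceil n^{3\kappa}\rceil .$$
The function $P$ is decreasing, and
$$P(y+\eta)\ge e^{-\eta}P(y)\qquad(y,\eta\ge0).\tag{3}$$
Thus $P$ is 1-Lipschitz, and so is $TG$ whenever $0\le G\le1$.

We first show that the iteration tolerates small errors. Let $T_LG=(TG)\mathbf 1_{s<L}$, and define
$$G_0=F,\qquad G_1=\min(1,TF+4\varepsilon)\mathbf 1_{s<L},\qquad G_{j+2}=\min(1,TT_LG_j+4\varepsilon)\mathbf 1_{s<L}.$$
For large $n$, these are complementary cdfs of laws on $[-L,L]$.

**Lemma 1.** *Uniformly in $j\le J^*$, we have $G_j\le F_j+n^{-2\kappa+o(1)}$ and $T_LG_j\ge F_{j+1}-n^{-2\kappa+o(1)}$.*

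*Proof.* By (2), $F_j(0)\ge c$ for $j\ge1$. For $s\ge0$, it follows that $F_{j+1}(s)\le P(cs)$ and $1-F_{j+2}(-s)\le IF_{j+1}(-s)\le Ce^{-cs}$. The first few iterates obey the same left tail bound because the initial law is bounded. Also, $IF_j(0)=P^{-1}(F_{j+1}(0))\le C$. Hence $|IF_j(s)-s|\le C$ for all $j,s\ge0$. Using $1-P(y)\le y^d$, we get for $j\ge1$ and $s\ge0$
$$ce^{-s}\le F_j(s)\le C(1+s)^de^{-s},\qquad 1-F_j(-s)\le C(1+s)^{d^2}e^{-ds}.\tag{4}$$
The upper bounds also hold for $j=0$.

Let $s_0=5\kappa\log n$, so that $\varepsilon=e^{-(d+1)s_0}$. We have $-P'(y)/P(y)\ge c\min(1,y)^{d-1}$. For $s\ge-s_0$, (4) therefore gives
$$-\frac{F_{j+2}'(s)}{F_{j+2}(s)}\ge c\min(1,IF_{j+1}(s))^{d-1}F_{j+1}(-s)\ge ce^{-ds_0}.\tag{5}$$

Suppose that $a\ge0$ and that
$$G_j(s)\le F_j(s-a)+4\varepsilon\qquad\text{for }s\ge a-s_0.\tag{6}$$
This holds with $a=0$ for $j=0,1$. Put $\theta=\int_{s_0}^\infty(1-F_j(-s))\,ds$. For $|s|\le L$,
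$$IG_j(s)\le IF_j(s+a)+8L\varepsilon+\theta\mathbf 1_{s+a>s_0}.$$
By (3),
$$TG_j(s)\ge F_{j+1}(s+a)-8L\varepsilon-\theta F_{j+1}(s+a)\mathbf 1_{s+a>s_0}.$$
Integrating gives $IT_LG_j(s)\ge IF_{j+1}(s-a)-\eta$, where
$$\eta=16L^2\varepsilon+\theta\int_{s_0}^\infty F_{j+1}+\int_L^\infty F_{j+1}\le\varepsilon n^{o(1)}.$$
So $TT_LG_j(s)\le e^\eta F_{j+2}(s-a)$. By (5), statement (6) then holds for $j+2$, with $a$ increased by $C\eta e^{ds_0}\le n^{-5\kappa+o(1)}$.

Up to time $J^*$, the accumulated shift is at most $n^{-2\kappa+o(1)}$. The first assertion follows from (6) and the Lipschitz property, and from (4) when $s<a-s_0$. The second follows from the first by integrating over $[-L,L]$. ∎

*Truncated BP* is (1) with each new message replaced by its minimum with $L$. Its messages lie in $[-L,L]$. They are affected only by *light* edges, meaning those of weight at most $2L$. Until Lemma 3, all messages are truncated.

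Let $A$ be a set of columns. Run truncated BP with $A$ deleted, and let $Z_j^A(u)$ be the minimum of $L$ and the $d$-th smallest offer made to $u$ by the messages of time $j-1$. For a column $v$ and $j\ge2$, put
$$V_j^A(v)=L\wedge{\min_u}^{(d)}\big(w(u,v)-Z_{j-1}^{A\cup\{v\}}(u)\big).$$
We use the same notation with the sides exchanged. Write $Z_j=Z_j^\emptyset$ and $V_1^A=Z_1$. Note that $X_j(x\to z)=Z_j(x)$ for all but $d$ choices of $z$.

By induction on time, deleting columns raises the messages sent by rows and lowers those sent by columns. So $Z_j^A$ increases with $A$, $V_j^A$ decreases with $A$, and
$$X_j(u\to v)\le Z_j^A(u)\ \ (v\in A),\qquad V_j^A(v)\le Z_j(v)\le X_j(v\to u).\tag{7}$$
The bound $V_j^A(v)\le X_j(v\to u)$ remains true if $w(u,v)$ is replaced by any other number in the definition of $V_j^A(v)$. This is because the message to $u$ omits the offer from $u$.

**Lemma 2.** *W.h.p. the following holds for all $1\le j\le J^*$ and all sets $A$ of at most $L$ vertices on one side. The empirical complementary cdfs of $Z_j^A$ and of $V_j^A$, each taken over its side, are uniformly within $\tau$ of $F_j$. Consequently, for each $\delta>0$, at most $CL\tau n/\delta$ vertices satisfy $Z_j^A>Z_j+\delta$ or $V_j^A<Z_j-\delta$.*

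*Proof.* Let $q=\lceil\sqrt n\rceil$. Consider the model with at most $n$ rows and with $b$ columns, where $0\le n-b\le4Lq(J^*-j+1)$. The weights still have mean $n$. Let $\pi_j$ be the maximum, over these sizes, of the probability that
$$\#\{u:Z_j(u)>s\}>nG_j(s)\quad\text{for some }s.\tag{8}$$
With $\pi_{-1}=\pi_0=0$, we claim that
$$\pi_j\le n\big(\pi_{j-2}+e^{-n^{1/10}}\big).\tag{9}$$

Take a uniformly random set $S$ of $q$ rows. (If there are fewer than $q$ rows, (8) is impossible.) Let $N$ be the set of their light neighbors. Then $|N|\le4Lq$ except with probability $e^{-cLq}$. Call $v\in N$ *private* to $u\in S$ if $uv$ is its only light edge into $S$. Let $\tilde Z$ be computed with $N$ and $S$ deleted. For $v$ private to $u$ and $j\ge3$, (7) gives
$$X_{j-1}(v\to u)\ge W(v):=L\wedge{\min_{u'\notin S}}^{(d)}\big(w(u',v)-\tilde Z_{j-2}(u')\big).$$

Given the edges at $S$ and the reduced graph, the $W(v)$ are independent. The number of $u'$ with $w(u',v)\le s+\tilde Z_{j-2}(u')$ is dominated by a Poisson variable of mean $n^{-1}\sum_{u'}(s+\tilde Z_{j-2}(u'))_+$. Outside an event of probability $\pi_{j-2}$, this mean is at most $IG_{j-2}(s)$ for all $s$. We may then bound the $W(v)$ from below by i.i.d. variables $W'(v)$ with complementary cdf $G'=T_LG_{j-2}$, independent of the edges at $S$. For $j=2$, the same holds with the initial messages in place of $\tilde Z$. For $j=1$, take $W'$ to be initial messages and $G'=F$.

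Fix $s\in[-L,L)$. If $Z_j(u)>s$, then fewer than $d$ columns private to $u$ satisfy $w(u,v)\le s+W'(v)$. These counts, for $u\in S$, are coordinates of a multinomial vector. Each has mean $IG'(s)+o(\varepsilon)$. By Poisson approximation, each is less than $d$ with probability at most $TG'(s)+\varepsilon$. Multinomial coordinates are negatively associated, so Hoeffding's inequality applies to the indicators of these events [7]. Hence, outside the events already discarded, the fraction of $S$ with $Z_j>s$ reaches $TG'(s)+2\varepsilon$ with probability at most $e^{-2\varepsilon^2q}$.

On the other hand, suppose more than $n(TG'(s)+3\varepsilon)$ rows have $Z_j>s$. Then the random sample $S$ reaches the fraction above with probability at least $1/2$. A union bound over a grid of mesh $\varepsilon$ proves (9).

Since $J^*\log n=o(n^{1/10})$, we obtain $\pi_j\le\exp(-n^{1/10}/2)$. A union bound over $A$ and $j$, together with Lemma 1, gives the upper bound on the empirical complementary cdf of $Z_j^A$.

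For the lower bound, let $A$ consist of columns, and sample a set $S$ of $q$ other columns. For $v\in S$ we have $V_j^A(v)\ge V_j^{A\cup S}(v)$. Given the graph without $A\cup S$, the latter variables are independent. Outside an event of probability $\pi_{j-1}$, their complementary cdfs are at least $T_LG_{j-1}$. The same sampling argument and Lemma 1 give the lower bound for $V_j^A$.

Both bounds hold on both sides by symmetry. Every $V_j^A(x)$ is at most $Z_j(x)$, and every $Z_j^A(x)$ is at least $Z_j(x)$, so the bounds are two-sided. The empirical means of these ordered quantities thus differ by at most $4L\tau$. Markov's inequality gives the last assertion. ∎

We now turn to the optimum. Form a digraph $D$ as follows. Each edge of $M$ is directed from its row to its column and has cost $-w$. Each other edge is directed from its column to its row and has cost $w$. Since $n>2d$, the digraph is strongly connected. Its minimum cycle mean is $\mu>0$, and almost surely just one cycle attains it.

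Subtract $\mu$ from every arc cost, and let $p(x)$ be the resulting distance from $x$ to a chosen vertex of that cycle. Add a constant so that $p$ vanishes at the first row. Put $y(u)=-p(u)$ and $y(v)=p(v)$. The *reduced costs*
$$r(u,v)=\begin{cases}w(u,v)-y(u)-y(v)-\mu,&uv\notin M,\\ y(u)+y(v)-w(u,v)-\mu,&uv\in M,\end{cases}$$
are nonnegative. Almost surely, each $x$ has exactly one outgoing arc $x\to\sigma(x)$ with $r=0$, since a second one would force a nontrivial linear relation among the weights.

For a real *level* $h$, let $y^h=y+h$ on rows and $y^h=y-h$ on columns. Replacing $y$ by $y^h$ does not change $r$.

**Lemma 3.** *W.h.p. $\max|y|=O(\log^3n)$, $\mu\le L/J^*$, and truncated BP agrees with (1) up to time $J^*$.*

*Proof.* Let $\lambda=\log^2n$. Take a set $S$ of $i\le n/3$ vertices on one side and a set $S'$ of $2i$ vertices on the other. Except with probability $e^{-c\lambda i}$, more than $di$ edges of weight at most $\lambda$ join $S$ to the complement of $S'$. There are at most $2n^{3i}$ such pairs of sets. So w.h.p. every such $S$ has more than $2|S|$ neighbors through edges outside $M$ of weight at most $\lambda$. Every set $S$ on one side also has at least $|S|$ neighbors through $M$.

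Using only these two kinds of arcs, forward and backward balls in $D$ double every two steps, until they cover more than half of each side. The diameter is therefore $O(\log n)$, with arcs of cost at most $\lambda$. Hence $\max|y|=O(\log^3n)$ and $\mu\le\lambda$.

Let $y'$ be the potential obtained by exchanging the roles of rows and columns. Change its level by $O(\log^3n)$ so that $y'\ge y$ on rows and $y'\le y$ on columns. Put $\underline y=\min(y,y')$ and $\overline y=\max(y,y')$. Then every $x$ satisfies
$$\max_{xz\in M}\big(w(x,z)-\overline y(z)\big)=\underline y(x)-\mu,\qquad \min_{xz\notin M}\big(w(x,z)-\underline y(z)\big)=\overline y(x)+\mu .$$
It follows that
$$Y_k(x\to z)=\begin{cases}\overline y(x)+k\mu,&xz\in M,\\ \underline y(x)-k\mu,&xz\notin M,\end{cases}$$
solves (1).

The recursion (1) is nonexpansive in the supremum norm. Thus the untruncated messages satisfy $\|X_k-Y_k\|_\infty=O(\log^3n)$, uniformly in $k$. In particular, truncation has no effect while $k\mu\le L/2$.

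Suppose $J^*\mu>L/2$. Since $\mu\le\lambda$, some $k\le J^*$ has $L/4\le k\mu\le L/2$. Then $Z_k\le-L/5$ at every vertex, contrary to Lemma 2. ∎

Call an edge *cheap* if $r\le\tau$. On the event of Lemma 3, we have $J\mu=o(1)$, and all cheap edges and all edges of $M$ are light. Moreover,
$$|w(u,v)-y(u)-y(v)|\le2\tau\quad\text{for cheap }uv.\tag{10}$$

**Lemma 4.** *W.h.p. each vertex meets at most $4L$ light edges, $D$ has at most $n^2$ directed paths of $2\ell+1$ cheap arcs, and $D$ has no directed cycle of at most $2\ell+1$ cheap arcs.*

*Proof.* The degree bound fails with probability at most $2ne^{-cL}$.

Fix a vertex $o$. Let $p_o(x)$ be the distance from $x$ to $o$ for the original arc costs, and let $r_o(x\to z)=\operatorname{cost}(x\to z)+p_o(z)-p_o(x)\ge0$. Almost surely, each vertex has at most one outgoing arc with $r_o=0$. Put $\tau'=6\ell\tau$. For either $r$ or $r_o$, call a directed path *admissible* if it has at most $2\ell+1$ arcs, all of them light and of reduced cost at most $\tau'$.

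Fix $m$ edges and all the other weights. Prescribe which of the $m$ edges belong to $M$; this determines $M$. If all $m$ have positive reduced cost, then they lie on none of the cycles or shortest paths that define the potential. So the potential is determined too, as is $\mu$ in the case of $r$. Consequently, the conditional probability that all $m$ reduced costs lie in $(0,\tau']$ is at most $(2\tau'/n)^m$.

The expected number of admissible paths having at least $m$ arcs of positive reduced cost is thus at most $Cn\ell(4L)^{2\ell+1}(2\tau')^m$. For $m=\lceil\log^{2/3}n\rceil$, this is smaller than every power of $n$. A path is determined by its start, its length and its arcs of positive reduced cost. So, except with probability $n^{-3}$, the number of admissible paths is at most
$$Cn\ell(CL\ell)^m=n^{1+o(1)}.\tag{11}$$
This proves the second assertion.

For the third, it suffices to exclude light cycles $\Gamma$ with at most $2\ell+1$ arcs and cost at most $\tau'$. Given such a cycle, follow a shortest path from $\Gamma$ to $o$, and let $x$ be its last vertex on $\Gamma$. Let $e=(v\to u)$ be the first arc outside $M$ met when going round $\Gamma$ from $x$. Thus $v$ is $x$ or an $M$-neighbor of $x$.

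Increasing $w(e)$ changes neither $M$ nor $p_o(x)$, and it does not decrease $p_o(u)$. So the part of $\Gamma$ from $u$ to $x$ stays admissible for $r_o$. Let $\Pi$ be the set of pairs $(u,v)$ for which an $r_o$-admissible path runs from $u$ to $v$ or to an $M$-neighbor of $v$. Let $E_e$ be the event that $e\in\Pi$ for every value $w(e)>2L$. We have shown that $E_e$ occurs. This event depends only on the other weights, so $\mathbb P(E_e)\le2\,\mathbb P(e\in\Pi)$.

Since $\Gamma$ costs at most $\tau'$, the weight $w(e)$ exceeds by at most $\tau'$ the threshold at which $e$ would enter $M$. This threshold also depends only on the other weights. Summing over $e$ and using (11), the probability that $\Gamma$ exists is at most
$$(2\tau'/n)\,\mathbb E|\Pi|\le\tau'n^{o(1)}\to0.\qquad∎$$

For $\theta\in\{0,\tau\}$, call an edge *$\theta$-free* if it lies outside $M$ and has $r>\theta$. Let $\mathcal G_\theta$ record $M$, the set of $\theta$-free edges, all other weights, and the initial messages. Varying the free weights subject to $r>\theta$ changes none of $M,\mu,y$. These objects are therefore $\mathcal G_\theta$-measurable. Given $\mathcal G_\theta$, the *excesses*
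$$w(u,v)-\big(y(u)+y(v)+\mu+\theta\big)_+\tag{12}$$
of the $\theta$-free edges are independent exponentials of mean $n$.

A *track* consists of a path $x_0,\dots,x_{2\ell+1}$ of cheap edges and a starting time $1\le t\le J-2\ell-1$. The path must be directed in $D$, in one direction or the other. The track *supports* the level $g$ if each interior vertex $x_i$ sends, at time $t+i$, a message at least $y^g(x_i)-1$ to one of $x_{i-1},x_{i+1}$.

The next lemma will keep the positive part in (12) from causing trouble.

**Lemma 5.** *There is a constant $K$ such that, w.h.p., whenever a track supports $g$, all but $\ell/10$ of its interior vertices satisfy $y^g\ge-K$.*

*Proof.* Take any path $x_0,\dots,x_{2\ell+1}$ in $K_{n,n}$ and any starting time $t$. For interior $i$, let $\zeta_i=1+Z^A_{t+i}(x_i)_+$, where $A$ consists of the path vertices on the side opposite to $x_i$. Let $R$ and $R'$ be the products of the $\zeta_i$ over rows and over columns. Let $\Omega$ be the product of $1+w$ over the edges of the path.

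Fix the ordered set $A$ of the $\ell+1$ columns, and condition on the graph without them. When $Z^A$ satisfies the estimate of Lemma 2, (4) gives $\sum_u(1+Z_j^A(u)_+)^9\le Cn$ for every $j\le J$. The weights on the path are independent of this conditioning, and $\mathbb E(1+w)^{-2}\le1/n$. So the sum of $R^9\Omega^{-2}$, over all paths for which this estimate holds, has expectation at most $nC^\ell$.

Sum over $t$, apply Markov's inequality, and recall that $\ell\gg\log n$. By symmetry, w.h.p. all paths and starting times satisfy
$$\max(R,R')^9\le C^\ell\Omega^2.$$

On a track supporting $g$, (7) gives $y^g(x_i)\le\zeta_i$. By (10), $1+w(x_i,x_{i+1})\le4\zeta_i\zeta_{i+1}$ on interior edges, and the two end edges are light. Hence $\Omega\le C^\ell(RR')^2$. Combining the two bounds gives $\max(R,R')\le C^\ell$.

For large $K$, at most $\ell/10$ of the $\zeta_i$ can therefore exceed $K-1$. Split the interior vertices into consecutive pairs. If $x_i$ and $x_{i'}$ are paired, then (10) and $w\ge0$ give $y^g(x_i)\ge-1-\zeta_{i'}$. ∎

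Fix $0<\delta\le1/100$, and let $H=\delta\mathbb Z\cap[-3L,3L]$. Call $z$ *$(j,h)$-good* if
$$Z_j(z)\ge\max\{y^h(z),K+2\}-\delta .$$
We next show that, at each level, at least one side has many good vertices.

**Lemma 6.** *There is $\rho>0$ such that, w.h.p., for all $1\le j\le J$ and $h\in H$, at least $\rho n$ rows are $(j,h)$-good or at least $\rho n$ columns are $(j+1,h)$-good.*

*Proof.* Fix $j$ and $h$. Let $S$ be a uniformly random set of $\ell$ columns, and write $K_1=K+2$. By (4) and Lemma 2, there is a constant $K_2$ such that at least $cn$ rows have $Z_j^S(u)\in[K_1,K_2]$.

Call $v\in S$ *crowded* if $w(u,v)-Z_j^S(u)\ge K_1$ for every row $u$, and at least $d+2$ rows satisfy
$$Z_j^S(u)\in[K_1,K_2],\qquad w(u,v)-Z_j^S(u)\le K_1+\delta .$$
Given the graph without $S$, the columns of $S$ are crowded independently, each with probability at least a constant $\rho_1>0$.

Put $K_3=K_1+K_2+1$ and $U=\{u:Z_j^S(u)\ge\max(y^h(u),K_1)\}$. On the event of Lemma 2, each of the following statements fails with probability at most $e^{-c\ell}$.

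1. At least $\rho_1\ell/2$ columns of $S$ are crowded.
2. If fewer than $\rho n$ columns are $(j+1,h)$-good, then at most $2\rho\ell$ of them lie in $S$.
3. If $|U|\le2\rho n$, then at most $4\rho K_3\ell$ edges between $U$ and $S$ are $0$-free and have weight at most $K_3$.

For the third statement, condition on $\mathcal G_0$ and on the weights away from $S$. This determines $U$, and (12) applies to the free edges at $S$.

Suppose both alternatives of the lemma fail. Then $|U|\le2\rho n$, by the last assertion of Lemma 2. Let $v$ be crowded and not good. Since $Z_{j+1}(v)\ge V_{j+1}^S(v)\ge K_1$, we must have $y^h(v)>K_1+\delta$.

Only $d+1$ edges at a column fail to be $0$-free. So one of the $d+2$ rows above is joined to $v$ by a $0$-free edge, and for this row
$$y^h(u)+y^h(v)\le w(u,v)\le Z_j^S(u)+K_1+\delta .$$
Thus $u\in U$. Statements 1–3 now give $\rho_1/2\le2\rho+4\rho K_3$, which is false for small $\rho$. A union bound over $j$ and $h$ finishes the proof. ∎

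We want every track to receive offers from good vertices. The difficulty is that the edges carrying these offers themselves affect the messages. Their effect can be bounded by deleting vertices, which is a monotone operation, and the following observation then applies.

**Lemma 7.** *Let $\omega_1,\dots,\omega_{2m}$ be exchangeable. Suppose each member of a collection either succeeds or fails relative to that collection, and that failure persists when the collection is enlarged. Suppose also that for every $i<2m$, given $\omega_1,\dots,\omega_i$, the element $\omega_{i+1}$ succeeds relative to $\{\omega_1,\dots,\omega_{i+1}\}$ with probability at least $\nu>0$. Then all members of $\{\omega_1,\dots,\omega_m\}$ fail relative to it with probability at most $e^{-\lfloor\nu m/e\rfloor}$.*

*Proof.* Let $B_i$ be the event that at least $m$ of the first $i$ elements fail relative to the first $i$. For $m\le i<2m$, monotonicity and exchangeability give
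$$\nu\,\mathbb P(B_i)\le\mathbb P(B_{i+1},\ \omega_{i+1}\text{ succeeds})\le\frac{i+1-m}{i+1}\,\mathbb P(B_{i+1}).$$
After $b=\lfloor\nu m/e\rfloor$ steps, we get $\mathbb P(B_m)\le(b/\nu m)^b\le e^{-b}$. ∎

**Lemma 8.** *W.h.p. the following holds for all $g,h\in H$, every track supporting $g$, and either side. Suppose that for at least $(\ell-1)/2$ interior vertices $x_i$ on that side, the opposite side contains at least $\rho n$ vertices that are $(t+i-1,h)$-good. Then some interior $x_i$ on that side satisfies*
$$X_{t+i}(x_i\to x_{i+1})\le\max\{y^h(x_i),\,y^g(x_i)-2\}+4\delta.\tag{13}$$

*Proof.* Condition on $\mathcal G_\tau$, which determines the tracks. We may assume that there are at most $n^2J$ of them in each direction, and that each vertex has at least $n-\lceil4L\rceil$ edges that are $\tau$-free. Fix a track, the levels $g,h$, and a side, say the rows. It suffices to bound by $e^{-c\ell}$ the probability that the assertion fails while the conclusions of Lemmas 2, 3 and 5 hold.

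At each interior row $x_i$, designate exactly $n-\lceil4L\rceil$ of the $\tau$-free edges. Call a designated edge *short* if its excess (12) is at most $\delta$. Call $i$ *available* if $x_i$ has exactly $0$ or $d$ short edges, and *active* if it has exactly $d$. Except with probability $e^{-c\ell}$, at most $2\delta\ell$ indices are unavailable, and the number $m$ of active indices lies in $[c\ell,2\delta\ell]$.

Form $w'$ from $w$ by resampling the short edges at the active rows, conditioned on not being short. Let $V'$ denote $V$ computed from $w'$, and condition further on $w'$ and $m$. The active indices now form a uniform $m$-subset of the available ones. Each active $i$ carries an independent uniform $d$-set $\Delta$ of its designated neighbors, namely the endpoints of its short edges.

List the active pairs $(i,\Delta)$ in random order. Extend the list to length $2m$ by sampling further available indices and $d$-sets in the same way. The resulting sequence is exchangeable.

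Given a collection of pairs, let $A$ be the union of their $d$-sets. Say that its member $(i,\Delta)$ *succeeds* if $y^g(x_i)\ge-K$, the set $\Delta$ is disjoint from the other $d$-sets, and
$$V'^{A}_{t+i-1}(v)\ge\max\{y^h(v),K+2\}-2\delta\qquad\text{for all }v\in\Delta .$$
Failure persists when the collection is enlarged.

Let $\mathcal H$ be the event that the hypothesis of Lemma 7 holds with $\nu=(\rho/3)^d/4$. This event is determined by the conditioning. So the probability that $\mathcal H$ holds and every active pair fails is at most $e^{-c\ell}$.

We check that $\mathcal H$ holds whenever $w$ satisfies our hypotheses and the conclusions of Lemmas 2, 3 and 5. Let $A_0$ be the union of the active $d$-sets. The weights $w$ and $w'$ agree away from $A_0$. Thus, for any set $B$ of columns and any $v\notin A_0$,
$$V_j'^B(v)\ge V_j'^{B\cup A_0}(v)=V_j^{B\cup A_0}(v).\tag{14}$$
If $|B|\le2d\ell$, Lemma 2 shows that the right side is at least $Z_j(v)-\delta$ for all but $o(n)$ columns $v$.

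Now fix any list of fewer than $2m$ pairs. At least $(\ell-1)/2-\ell/10-6\delta\ell\ge\ell/4$ unused available indices $i$ have $y^g(x_i)\ge-K$ and have $\rho n$ good columns at time $t+i-1$. For such an $i$, all members of a random $\Delta$ are good with probability at least $(\rho/2)^d$. With probability $1-o(1)$, the set $\Delta$ avoids $A_0$ and the earlier $d$-sets.

For each $v\in\Delta$, condition on $\Delta\setminus\{v\}$, and apply (14) with $B$ equal to the union of this set and the earlier $d$-sets. Recall that adding $v$ itself to $B$ does not change $V_j'^B(v)$. With probability $1-o(1)$, no member of $\Delta$ loses more than $\delta$. This proves $\mathcal H$.

Finally, let $(i,\Delta)$ succeed relative to the active pairs, and let $v\in\Delta$. At $v$, the weights $w$ and $w'$ differ only on the edge to $x_i$. By the remark after (7),
$$X_{t+i-1}(v\to x_i)\ge V'^{A_0}_{t+i-1}(v)\ge\max\{y^h(v),K+2\}-2\delta .$$
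Also, $w(x_i,v)\le(y^h(x_i)+y^h(v))_++2\tau+\delta$. So each of the $d$ columns in $\Delta$ makes an offer of at most $\max\{y^h(x_i),-K-2\}+4\delta$. None of them is $x_{i+1}$, because cheap edges are not $\tau$-free. Since $y^g(x_i)\ge-K$, inequality (13) follows. ∎

On a bipartite graph, (1) splits into two separate recursions, which we call *chains*. In each chain, rows send at the times of one parity and columns at the times of the other. A message is of the *first kind* if it travels against its arc in $D$, and of the *second kind* otherwise. Thus messages of the first kind are sent by rows outside $M$ and by columns along $M$.

**Lemma 9.** *W.h.p. each chain has a level $h$ such that all its messages at all times $k\ge J$ satisfy*
$$X_k(x\to z)\le y^h(x)-k\mu+20\delta\ \ (xz\notin M),\qquad X_k(x\to z)\ge y^h(x)+k\mu-20\delta\ \ (xz\in M).\tag{15}$$
*Moreover, its messages from rows outside $M$ satisfy*
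$$|X_k(u\to v)-y^h(u)+k\mu|\le20\delta.\tag{16}$$

*Proof.* We work on the events of the preceding lemmas, so the argument is deterministic. Within a chain, put
$$\phi_j(x\to z)=\begin{cases}X_j(x\to z)-y(x)+j\mu,&xz\notin M,\\ y(x)+j\mu-X_j(x\to z),&xz\in M.\end{cases}$$
A message sent outside $M$ is at most the largest offer received along $M$. A message sent along $M$ is at least the smallest offer received from outside $M$. Hence
$$\phi_{j+1}(x\to z)\le\max_{z'}\big(\phi_j(z'\to x)-r(z',x)\big),\tag{17}$$
where the maximum is over those $z'$ for which exactly one of $xz,xz'$ lies in $M$. The messages on the two sides of (17) are of the same kind.

Let $\alpha_j$ and $\beta_j$ be the maxima of $\phi_j$ over messages of the first and second kinds. By (17), both are nonincreasing. Both lie in $[-2L,2L]$ for $j\le J$.

Messages of the first kind also satisfy
$$\phi_{j+1}(x\to z)\ge\min\{\phi_j(\sigma(x)\to x),\,-\beta_j\}.\tag{18}$$
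At a row, this holds because any $d$ offers include either the one from $\sigma(x)$ or one from outside $M$. At a column, bound the message from above using the offer from $\sigma(x)$ and the $d-1$ remaining offers along $M$.

Since $J/\ell\gg L/\tau$, there is an interval $[t,t+2\ell+1]\subset[1,J]$ on which $\alpha_j$ and $\beta_j$ each fall by at most $\tau$. Write $\alpha=\alpha_t$ and $\beta=\beta_t$. We claim that
$$\alpha+\beta\le20\delta.\tag{19}$$

Start from a message attaining $\alpha_{t+2\ell+1}$, and trace maximizers in (17) back to time $t$. All values of $\phi$ encountered lie in $[\alpha-\tau,\alpha]$, and each edge added is cheap. The walk alternates, so by Lemma 4 it does not repeat a vertex. We obtain a track with
$$X_{t+i}(x_i\to x_{i+1})=y^\alpha(x_i)+o(1).$$
It supports a level $g\in H$ within $\delta$ of $\alpha$. In the same way, messages of the second kind give a second track, with $-\beta$ in place of $\alpha$.

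If (19) fails, choose $h\in H$ with $-\beta+8\delta\le h\le\alpha-8\delta$. The times $t,\dots,t+2\ell-1$ contain $\ell-1$ disjoint pairs made of a row time and the following column time. By Lemma 6, either half of these column times have $\rho n$ good columns, or half of these row times have $\rho n$ good rows.

In the first case, apply Lemma 8 to the rows of the first track. It gives a row with $X_{t+i}(x_i\to x_{i+1})\le y^\alpha(x_i)-4\delta$, a contradiction. In the second case, apply it to the columns of the second track. Since $y^h\le y^{-\beta}-8\delta$ on columns, this is again a contradiction. So (19) holds.

Next choose $h\in H\cap[-\beta-3\delta,-\beta-2\delta]$. At every column time $j\in[t,J]$, we have $Z_j(v)\le y(v)+\beta<y^h(v)-\delta$, so no column is good. By Lemma 6, there are $\rho n$ good rows at every row time in $[t,t+2\ell-1]$.

Let $x$ be any vertex that sends at time $t+2\ell+1$. Define a track by $x_{2\ell+1}=x$ and $x_{i-1}=\sigma(x_i)$. Each interior vertex meets an edge of $M$ on this track. Along that edge, a row sends at least $y(u)-\beta\ge y^h(u)$. A column sends at least $y(v)-\alpha\ge y^h(v)-23\delta$, by (19). So the track supports $h$.

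Lemma 8 with $g=h$ now gives a column $x_i$ with $\phi_{t+i}(x_i\to x_{i+1})\ge-\beta-7\delta$. By (18), this bound travels along the track and holds for every message of the first kind sent by $x$.

Since $x$ was arbitrary, all messages of the first kind have $\phi\ge-\beta-7\delta$ at time $t+2\ell+1$. By (18), the same is true at all later times. They also have $\phi\le\alpha\le-\beta+20\delta$, while messages of the second kind have $\phi\le\beta$. These bounds give (15) and (16) at the level $-\beta$. ∎

It remains to assemble the lemmas and to find the law of $\mu$.

*Proof of Theorem 1.* (a) The case $k=0$ is the Glivenko–Cantelli theorem. For $1\le k\le J+1$, the assertion follows from Lemmas 2 and 3, because $k\mu=o(1)$ and $F_k$ is 1-Lipschitz.

For $k\ge J$, let $k'\in\{J,J+1\}$ have the parity of $k$. Apply (16), and its counterpart with rows and columns exchanged. W.h.p.,
$$|X_k(x\to z)-X_{k'}(x\to z)+(k-k')\mu|\le40\delta$$
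for all $k\ge J$ and all $xz\notin M$. The edges of $M$ carry only a fraction $d/n$ of the messages. Hence
$$\sup_{k\ge J}\sup_s|\mathbb F_{n,k}(s)-F_{k'}(s+k\mu)|\le40\delta+o(1).$$
The convergence in (2) is uniform because $F_d$ is continuous, so $\sup_{k\ge J}\|F_k-F_{k'}\|_\infty\to0$. Since $\delta$ is arbitrary, (a) follows.

(b) We have $\mu>a$ exactly when $M$ remains the unique optimum after $2a$ is added to each of its weights. For each possible value of $M$, make the change of variables $w\mapsto w+2a\mathbf 1_M$. The density of the weights is multiplied by $e^{-2a\cdot dn/n}$. Summing over the values of $M$ gives the exact identity
$$\mathbb P(\mu>a)=e^{2da}\,\mathbb P\Big(\min_{e\in M}w(e)>2a\Big).\tag{20}$$

Take $a=t/n$, and call an edge *tiny* if its weight is at most $2t/n$. The number of tiny edges converges in law to a Poisson variable of mean $2t$. Form $w'$ by resampling the tiny edges, conditioned on not being tiny. Then $w'$ is independent of the set of tiny edges. Its law is that of $w$ conditioned on an event of probability $e^{-2t}$, so Lemma 2 also holds for $w'$. We use primes for quantities computed from $w'$.

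Condition on there being $m$ tiny edges $u_1v_1,\dots,u_mv_m$. Up to $o(1)$ in total variation, their endpoints are independent and uniform, and they are distinct. Put $A=\{v_1,\dots,v_m\}$ and $B_i=\{u_b:b\ne i\}$. By Lemma 3, (7) and the remark after (7), w.h.p.
$$V_J'^{B_i}(u_i)\le X_J(u_i\to v_i)\le Z_J'^{A}(u_i).$$
The vertex $u_i$ is independent of $w'$, $A$ and $B_i$. By Lemma 2, both bounds differ from $Z_J'(u_i)$ by $o(1)$ in probability. In the same way, $X_{J+1}(v_i\to u_i)-Z'_{J+1}(v_i)\to0$ in probability.

By Lemma 2 and (2), the sums
$$\Sigma_i=X_J(u_i\to v_i)+X_{J+1}(v_i\to u_i),\qquad 1\le i\le m,$$
therefore converge jointly to independent copies of $X+X'$. The shifts $\gamma$ and $-\gamma$ cancel in each sum.

By (15) and $r\ge0$, w.h.p. $\Sigma_i\ge-40\delta$ if $u_iv_i\in M$, and $\Sigma_i\le2t/n+40\delta$ otherwise. The law of $X+X'$ is continuous and $\delta$ is arbitrary. So, in the limit, the tiny edges belong to $M$ independently with probability $p_d$. The probability that $M$ contains none of them tends to $e^{-2p_dt}$, and (20) gives (b). ∎
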